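# Optimal Bicriteria Approximation Ratios for Uncertain k-Center

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the uncertain $k$-center problem, the input points are independent random variables in a metric space. The goal is to choose $k$ centers minimizing the expected maximum distance from a point to its nearest center. Cormode and McGregor introduced the problem and gave two bicriteria algorithms. For general discrete distributions, these have ratio $18.99+\epsilon$ with $2k$ centers and ratio $1.582+\epsilon$ with $O(k\epsilon^{-1}\log^2 n)$ centers.

We show that $3k$ centers suffice for ratio $2+\epsilon$. The factor 2 is optimal for any constant blow-up in the number of centers. On $N$ locations we obtain ratio $1+\epsilon$ with $(1+o(1))k\ln N$ centers, where the leading constant is optimal. With $2k$ centers we obtain ratio $2.85$, or $2.28$ when each point has a single possible location. We also prove that extra centers are needed to approach the factor 2: for some constant $c>0$, ratio $2+c$ is NP-hard even with $(1+c)k$ centers. Uncertain $k$-center is therefore strictly harder to approximate than both $k$-center and $k$-median.

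**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Uncertain Data, Hardness of Approximation

## 1. INTRODUCTION

Facilities must often be placed before it is known where demand will arise. A standard model describes each data point by a probability distribution over locations, and judges a set of centers by its expected cost. For sum objectives such as $k$-median, linearity of expectation turns this into a weighted deterministic problem. For the $k$-center objective it does not. When all points are certain, the expected maximum distance is the usual $k$-center cost. When all points are very unlikely to appear, it is essentially a $k$-median cost. A general input mixes the two behaviors at many distance scales.

Cormode and McGregor [7] studied this problem through *$(\alpha,\beta)$-bicriteria approximations*, which use at most $\beta k$ centers and pay at most $\alpha$ times the optimal cost for $k$ centers. Later work removed the extra centers at the price of a large constant ratio [13, 8]. We ask for the best ratio attainable with a given number of centers.

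**Extra Centers and the Factor 2.** For deterministic $k$-center the answer is classical. Ratio 2 is attainable with $k$ centers [12], and any smaller ratio requires about $k\ln N$ centers on $N$ locations. We show that the uncertain problem has the same thresholds once $3k$ centers are allowed, and a strictly larger threshold when the number of centers is close to $k$.

### 1.1 Our results

Like the $k$-center results of [7], ours concern the unassigned case in an arbitrary metric. The algorithms are randomized and run in polynomial time for each fixed $\epsilon>0$, with an exponent that depends on $\epsilon$. They make no assumption on the aspect ratio or on the smallest probability.

- **Constant blow-up.** We give a $(2+\epsilon,3)$-approximation for general discrete distributions (Theorem 7). With the $2k$ centers used in [7], we reduce the ratios $12+\epsilon$ and $18.99+\epsilon$ to $2.28$ and $2.85$ (Theorems 9 and 8).

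- **Logarithmic blow-up.** We give a $(1+\epsilon,\ \ln N+O(\log\log N))$-approximation for general discrete distributions (Theorem 5). The number of centers does not depend on $\epsilon$.

- **Lower bounds.** The factor 2 in Theorem 7 and the term $\ln N$ in Theorem 5 are optimal, by a standard reduction (Lemma 10). Our new lower bound rules out a $(2+c,1+c)$-approximation for some constant $c>0$ (Theorem 11).

Table 1 compares the bounds. We do not give a better algorithm for exactly $k$ centers.

| Input | $\alpha$ in [7] | $\beta$ in [7] | New $\alpha$ | New $\beta$ |
|---|---|---|---|---|
| Point probability | $1+\epsilon$ | $O(\epsilon^{-1}\log^2 n)$ | $1+\epsilon$ | $(1+o(1))\ln N$ |
| Discrete pdf | $1.582+\epsilon$ | $O(\epsilon^{-1}\log^2 n)$ | $1+\epsilon$ | $(1+o(1))\ln N$ |
| Discrete pdf | – | – | $2+\epsilon$ | 3 |
| Point probability | $12+\epsilon$ | 2 | $2.28$ | 2 |
| Discrete pdf | $18.99+\epsilon$ | 2 | $2.85$ | 2 |

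**Table 1: $(\alpha,\beta)$-approximations for unassigned uncertain $k$-center**

## 2. RELATED WORK

Guha and Munagala [13] gave the first constant ratio with exactly $k$ centers, by minimizing discounted distances $(d-t)^+$. We use the same quantities in our analysis. Deng [8] records their ratio for the unassigned problem as $45+\epsilon$, and notes that an algorithm of Chakrabarty and Swamy [4] lowers it to $30+\epsilon$. The point probability case is a weighted form of ordered $k$-median, for which [4] gives ratio $5+\epsilon$. Pulyassary and Swamy [21] give a fast $(O(1),O(1))$-approximation for all monotone symmetric norms. Approximation schemes are known in Euclidean space for fixed $k$ [15, 26]. The assigned version, which we do not treat, is studied in [13, 1].

A stronger bicriteria baseline follows from the filtering method of Lin and Vitter [17, 18], although we have not seen it stated for this problem. The objective is a monotone convex function of the vector of distances, so it can be minimized over the $k$-median polytope. Filtering the solution gives ratio $2\beta/(\beta-1)$, up to an arbitrarily small error, with $\beta k$ centers. This is 4 with $2k$ centers and 3 with $3k$ centers, and it reaches $2+\epsilon$ only with $\Theta(k/\epsilon)$ centers. The same method gives ratio $1+\epsilon$ with $O(k\epsilon^{-1}\log N)$ centers. We improve on each of these bounds. For logarithmic blow-up with sum objectives, see Young [25].

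Several of our tools come from earlier work. The filter of Lemma 6 is that of Plesník [20] and Lin and Vitter [18]. A random filtering threshold was used by Shmoys, Tardos and Aardal [24], and random sampling backed by a filter by Chudak and Shmoys [5]. The first rounding in Theorem 9 is essentially that of Makarychev, Makarychev, Sviridenko and Ward [19]. Lemma 1 follows the heavy/light method of Li and Yuan [16] and the guessing of a distribution function by Segev and Singla [23]. Theorem 11 uses the long code [3], with a list-decoding step of the kind used for covering problems [11, 9]. What we add is a relaxation that keeps the whole distribution of each distance, a rounding analysis that controls all discounts $t$ at once, and the reduction in Theorem 11.

## 3. PROBLEM DEFINITIONS

The input is a finite metric space $(V,d)$ with $N=|V|$ locations, an integer $1\le k\le N$, and independent random variables $X_1,\dots,X_n$ with values in $V\cup\{\perp\}$. The value $\perp$ means that the point is absent. The distances and the probabilities $p_{ix}=\Pr[X_i=x]$ are rational. We call this the *discrete pdf* case. In the *point probability* case, $X_i$ equals a fixed location $x_i$ with probability $p_i$ and is otherwise absent.

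Any location may be a center. We write $B(x,r)$ for a closed ball, $z^+$ for $\max(z,0)$, and $I[\cdot]$ for an indicator.

*Definition 1.* With the convention $d(\perp,C)=0$, the cost of $C\subseteq V$ is
$$\mathrm{cost}(C)=\mathsf E\big[\max_i d(X_i,C)\big],$$
and $\mathrm{OPT}=\min_{|C|=k}\mathrm{cost}(C)$. An *$(\alpha,\beta)$-approximation* is a polynomial time algorithm that returns at most $\beta k$ centers, whose cost is at most $\alpha\,\mathrm{OPT}$ with high probability.

We have $\mathrm{OPT}=0$ exactly when at most $k$ locations have positive probability, so we assume $\mathrm{OPT}>0$. Independent nonnegative variables $Y_i$ satisfy
$$\mathsf E[\max_i Y_i]=\int_0^\infty\Big(1-\prod_i\big(1-\Pr[Y_i>r]\big)\Big)\,dr. \tag{1}$$
In particular, $\mathrm{cost}(C)$ can be computed in polynomial time.

**From Expectation to High Probability.** Suppose we can generate a random set $C$ with
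$$\mathsf E[\mathrm{cost}(C)]\le\alpha\,\mathrm{OPT}\qquad\text{and}\qquad \Pr[|C|>\beta k]=O(1/k). \tag{2}$$
Then there is a $((1+\epsilon)\alpha,\beta)$-approximation for each fixed $\epsilon\in(0,1)$. If $k$ is below a suitable constant depending on $\epsilon$, we try all sets of $k$ centers. Otherwise, Markov's inequality shows that a trial meets both bounds with probability at least $\epsilon/4$. We repeat, and keep the cheapest set of permitted size. So it suffices to establish (2).

## 4. UNCERTAIN K-CENTER

All our algorithms round the same fractional solution. We first compute that solution, then bound the cost of a general rounding, and finally choose parameters for each number of centers.

### 4.1 Fractional Centers

A *fractional solution* is a nonnegative measure $y$ on $V$ with $y(V)=k$. Define
$$s_x(r)=\min\{1,\,y(B(x,r))\},\qquad P_i^y(r)=\sum_{x\in V} p_{ix}\,(1-s_x(r)).$$
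We regard $P_i^y(r)$ as the probability that point $i$ is farther than $r$ from the centers. Following (1), let
$$h^y(r)=1-\prod_i\big(1-P_i^y(r)\big),\qquad \Phi(y)=\int_0^\infty h^y(r)\,dr.$$
If $y$ is the indicator of a set $C$, then $\Phi(y)=\mathrm{cost}(C)$. The function $\Phi$ need not be convex, but we can still find a good fractional solution.

**LEMMA 1.** *For each fixed $\epsilon>0$, a fractional solution $y$ with $\Phi(y)\le(1+\epsilon)\mathrm{OPT}$ can be found in polynomial time.*

PROOF. Fix $\delta\le 1/2$ with $1/\delta$ an integer. OPT is at most the diameter, and at least the smallest positive probability times the smallest positive distance. By trying polynomially many powers of 2, we may scale the distances so that $1/\delta\le\mathrm{OPT}<2/\delta$.

Let $P_i^*$ and $h^*$ be the functions above for the indicator of an optimal set. Since $1-h^*\le\exp(-\sum_iP_i^*)$, whenever $h^*(r)<1$ we have
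$$\sum_iP_i^*(r)\le-\ln(1-h^*(r))\le\frac{h^*(r)}{1-h^*(r)}. \tag{3}$$
Define the constants
$$m=\frac2{\delta^2},\qquad \eta=\frac{\delta}{2m},\qquad \zeta=\frac1{2m\,(2+1/(\delta\eta))}.$$
By Markov's inequality, $h^*(m)\le\delta$. Let $r_0\le m$ be the least nonnegative integer with $h^*(r_0)\le1-\delta$. By (3), $\sum_iP_i^*(r)\le1/\delta$ for all $r\ge r_0$. Hence the set $H=\{i:P_i^*(r_0)>\eta\}$ has at most $1/(\delta\eta)$ members.

Write $\lceil z\rceil_\zeta$ for $z$ rounded up to a multiple of $\zeta$. We minimize $\int_m^\infty\sum_iP_i^y(r)\,dr$ over fractional solutions, subject to the following constraints for each integer $r_0\le r<m$:
$$P_i^y(r)\le\lceil P_i^*(r)\rceil_\zeta\quad(i\in H),\qquad P_i^y(r)\le\eta\quad(i\notin H),$$
$$\sum_{i\notin H}P_i^y(r)\le\Big\lceil\sum_{i\notin H}P_i^*(r)\Big\rceil_\zeta .$$
This is a linear program once we add, for each of the at most $N^2$ balls $B$, a variable bounding $(1-y(B))^+$ from above. The optimal set is feasible for it. There are polynomially many choices for $H$, and for each of them only constantly many for $r_0$ and the right-hand sides. We try them all and keep the solution with the least $\Phi$. It remains to bound $\Phi(y)$ for the correct choice.

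If $a_i,b_i\in[0,1]$ and $a_i\ge b_i-e_i$ with $e_i\ge0$, then $\prod a_i\ge\prod b_i-\sum e_i$. We apply this at an integer $r\in[r_0,m)$. For the points in $H$,
$$\prod_{i\in H}(1-P_i^y)\ge\prod_{i\in H}(1-P_i^*)-|H|\zeta .$$
For the other points, the inequality $1-p\ge e^{-p}-p^2$ gives
$$\prod_{i\notin H}(1-P_i^y)\ \ge\ e^{-\sum_{i\notin H}P_i^y}-\eta\Big(\frac1\delta+\zeta\Big)\ \ge\ \prod_{i\notin H}(1-P_i^*)-2\zeta-\frac\eta\delta .$$
Therefore $h^y(r)\le h^*(r)+(|H|+2)\zeta+\eta/\delta\le h^*(r)+1/m$.

For integers $0\le r<r_0$ we have $h^y(r)\le1\le h^*(r)/(1-\delta)$. Beyond $m$, the union bound, the optimality of $y$ and (3) give
$$\int_m^\infty h^y\le\int_m^\infty\sum_iP_i^y\le\int_m^\infty\sum_iP_i^*\le\frac1{1-\delta}\int_m^\infty h^* .$$
Both $h^y$ and $h^*$ are nonincreasing, so
$$\Phi(y)\le1+\frac1{1-\delta}\Big(\sum_{r=0}^{m-1}h^*(r)+\int_m^\infty h^*\Big)\le\frac{\mathrm{OPT}+2}{1-\delta}\le\frac{1+2\delta}{1-\delta}\,\mathrm{OPT}.$$
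Taking $\delta$ small enough proves the lemma. □

From now on we fix this $y$ and drop it from the notation. We also need
$$G=\int_0^\infty\sum_iP_i(r)\prod_{j\ne i}(1-P_j(r))\,dr.$$
The integrand is the probability that exactly one of $n$ independent events occurs, and $h(r)$ is the probability that at least one does. Thus $0\le G\le\Phi$.

### 4.2 The Cost of a Rounding

For $0<\theta\le1$, let $\rho_x(\theta)$ be the least $r\ge0$ with $y(B(x,r))\ge\theta$, and let $B_x=B(x,\rho_x(\theta))$. Our roundings combine a worst-case guarantee in terms of $\rho_x(\theta)$ with a random sample from $y$.

*Definition 2.* A random set $S\subseteq V$ is a *$\lambda$-sample* if $\Pr[S\cap A=\emptyset]\le e^{-\lambda y(A)}$ for all $A\subseteq V$. For $a\ge1$, an *$(a,\theta,\lambda)$-rounding* is a random set $C$ that contains a $\lambda$-sample $S$ and always satisfies $d(x,C)\le a\rho_x(\theta)$ for all $x\in V$.

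The *independent $\lambda$-sample* includes each location $v$ independently with probability $\min\{1,\lambda y(v)\}$. The mean and variance of its size are at most $\lambda k$.

Given a rounding, put $D_\perp=0$ and $D_x=\min\{a\rho_x(\theta),\,d(x,S)\}$, where $d(x,\emptyset)=\infty$. Then $d(x,C)\le D_x$.

**LEMMA 2.** *For an $(a,\theta,\lambda)$-rounding, every $x\in V$ and every $t\ge0$,*
$$\mathsf E[(D_x-at)^+]\le\int_t^\infty\kappa(s_x(r))\,dr,\qquad\text{where}\quad \kappa(s)=e^{-\lambda s}-e^{-\lambda}+ae^{-\lambda}I[s<\theta].$$
*If $\theta<1$, then $\kappa(s)\le\gamma(1-s)$ on $[0,1]$ for any*
$$\gamma\ge\max\Big\{1+(a-1)e^{-\lambda},\ \frac{e^{-\lambda\theta}+(a-1)e^{-\lambda}}{1-\theta}\Big\}. \tag{4}$$

PROOF. Write $\rho=\rho_x(\theta)$. If $t\ge\rho$, the expectation is zero. Otherwise it is at most
$$\int_{at}^{a\rho}e^{-\lambda s_x(r)}\,dr\le a(\rho-t)e^{-\lambda}+\int_t^\infty\big(e^{-\lambda s_x(r)}-e^{-\lambda}\big)\,dr.$$
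This proves the first claim, because $s_x(r)<\theta$ exactly when $r<\rho$.

For $s\ge\theta$, convexity gives $\kappa(s)\le(1-e^{-\lambda})(1-s)\le\gamma(1-s)$. For $s<\theta$, we have $\kappa(s)=e^{-\lambda s}+(a-1)e^{-\lambda}$. This expression is convex in $s$, and by (4) it is at most $\gamma(1-s)$ at both $s=0$ and $s=\theta$. □

Whenever $\kappa(s)\le\gamma(1-s)$, averaging over the location of $X_i$ gives
$$\mathsf E[(D_{X_i}-at)^+]\le\gamma\int_t^\infty P_i(r)\,dr\qquad\text{for all $i$ and all }t\ge0. \tag{5}$$
The next lemma converts (5) into a bound on a maximum of independent variables, through a comparison in the increasing convex order.

**LEMMA 3.** *Suppose (5) holds. Let $W_1,\dots,W_n$ be independent, with $W_i$ distributed as $D_{X_i}$. Then*
$$\mathsf E[\max_iW_i]\le a\Phi+(\gamma-a)G .$$

PROOF. Let $\mu=\gamma/a$. Take independent $Y_i\ge0$ with $\Pr[Y_i>r]=\min\{1,\mu P_i(r)\}$ for $r\ge0$. We claim that for all $t\ge0$,
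$$\mathsf E[(W_i/a-t)^+]\le\mathsf E[(Y_i-t)^+].$$
Let $t_i$ be the least $r\ge0$ with $\mu P_i(r)\le1$. For $t\ge t_i$ the claim is (5). As $t$ decreases below $t_i$, the right side grows at rate exactly 1 and the left side at rate at most 1. This proves the claim.

Since $\max(t,w)=t+(w-t)^+$, we can replace $W_i/a$ by $Y_i$ without decreasing the expected maximum: condition on the maximum $t$ of the other variables. Doing this for each $i$ and using (1),
$$\mathsf E[\max_iW_i]\le a\int_0^\infty\Big(1-\prod_i(1-\mu P_i(r))^+\Big)\,dr.$$
As a function of $\mu\ge0$, the product is convex, because its factors are nonnegative, nonincreasing and convex. It therefore lies above its left tangent at $\mu=1$, whose slope is $-\sum_iP_i\prod_{j\ne i}(1-P_j)$. So the integral is at most $\Phi+(\mu-1)G$. □

The variables $D_{X_i}$ share one random set of centers, so they are not independent. This can matter.

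*Example 1.* Take two certain points at distance 1, with $k=1$ and $y=(1/2,1/2)$. Then $\Phi=3/4$. Opening one of the two locations at random gives each point exactly its fractional distance distribution, yet the cost is always 1. □

The loss here comes from negative correlation. There are two situations in which we can control it.

**LEMMA 4.** *(a) An $(a,\theta,\lambda)$-rounding that uses the independent sample and satisfies (5) has*
$$\mathsf E[\mathrm{cost}(C)]\le a\Phi+(\gamma-a)G.$$
*(b) Suppose $\Pr[X_i\ne\perp]\le\eta<1$ for all $i$. Let $C$ and bounds $D_x\ge d(x,C)$ be drawn independently of the $X_i$, from any distribution satisfying (5). Then*
$$\mathsf E[\mathrm{cost}(C)]\le\frac{a\Phi+(\gamma-a)G}{1-\eta}.$$

PROOF. Fix $r\ge0$ and let $q_i=\sum_xp_{ix}I[D_x>r]$. Then
$$\Pr[\max_iD_{X_i}\le r]=\mathsf E\prod_i(1-q_i),\qquad \Pr[\max_iW_i\le r]=\prod_i(1-\mathsf Eq_i).$$

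(a) Each $1-q_i$ is a nonnegative nondecreasing function of the set $S$. Harris's inequality [14] states that, under a product measure, the expectation of a product of such functions is at least the product of their expectations. Hence $\Pr[\max_iD_{X_i}>r]\le\Pr[\max_iW_i>r]$.

(b) Since $q_i\le\eta$, we have $1-q_i\ge e^{-q_i/(1-\eta)}$. By Jensen's inequality,
$$\mathsf E\prod_i(1-q_i)\ge\exp\Big(-\frac{\sum_i\mathsf Eq_i}{1-\eta}\Big)\ge\Big(\prod_i(1-\mathsf Eq_i)\Big)^{1/(1-\eta)}.$$
Also $1-z^b\le b(1-z)$ for $b\ge1$ and $z\in[0,1]$. Hence $\Pr[\max_iD_{X_i}>r]\le\Pr[\max_iW_i>r]/(1-\eta)$.

In both cases, integrate over $r$ and apply Lemma 3. □

### 4.3 Ratio $1+\epsilon$ with Logarithmic Blow-up

**THEOREM 5.** *For discrete pdfs and each fixed $\epsilon>0$, uncertain $k$-center has a $(1+\epsilon,\ \ln N+O(\log\log N))$-approximation. The hidden constant is absolute.*

PROOF. Put $\ell=\lceil\ln(N/k)\rceil$, $\theta=1-1/(\ell+2)$ and $\lambda=\lceil\ln(\ell+2)\rceil+1$.

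We greedily build a set $R$ that meets every ball $B_x$. Each ball has mass at least $\theta$. By averaging over $y$, some location lies in at least a $\theta/k$ fraction of the balls not yet met. After $\lceil k\ell/\theta\rceil\le k(\ell+1)$ such choices, at most $Ne^{-\ell}\le k$ balls remain, and we add one location from each. Thus $|R|\le k(\ell+2)$.

Let $C=R\cup S$, where $S$ is the independent $\lambda$-sample. This is a $(1,\theta,\lambda)$-rounding. Since $\lambda\theta\ge\ln(\ell+2)$, we have $e^{-\lambda\theta}\le1-\theta$, and (4) allows $\gamma=1$. Lemma 4(a) gives $\mathsf E[\mathrm{cost}(C)]\le\Phi$.

By Chebyshev's inequality, $\Pr[|S|>2\lambda k]\le1/k$. Together with Lemma 1, this establishes (2) with $\alpha=1+\epsilon$ and $\beta=\ell+2+2\lambda$. Rescaling $\epsilon$ finishes the proof. □

### 4.4 Ratio $2+\epsilon$ with $3k$ Centers

For a constant blow-up we replace the greedy set by the usual filter [20, 18].

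**LEMMA 6.** *For any $\theta\in(0,1]$, we can find in polynomial time a set $R_\theta$ of at most $k/\theta$ locations with the following properties. The balls $B_u$, $u\in R_\theta$, are disjoint. For each $x\in V$ there is $u\in R_\theta$ with $d(x,u)\le2\rho_x(\theta)$ and $B_u\subseteq B(x,3\rho_x(\theta))$.*

PROOF. Scan the locations in nondecreasing order of $\rho_x(\theta)$. Keep $x$ if $B_x$ is disjoint from the balls kept so far. Each kept ball has mass at least $\theta$, so at most $k/\theta$ are kept. Every $B_x$ meets a kept ball $B_u$ with $\rho_u(\theta)\le\rho_x(\theta)$, and the triangle inequality gives the two distance bounds. □

The filter alone guarantees only $\gamma=2/(1-\theta)$ in (4), which approaches 2 only as $\theta\to0$. A sample of constant rate removes this loss entirely.

**THEOREM 7.** *For discrete pdfs and each fixed $\epsilon>0$, uncertain $k$-center has a $(2+\epsilon,3)$-approximation.*

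PROOF. Take $\theta=3/5$ and $\lambda=6/5$. Let $C=R_\theta\cup S$, where $S$ is the independent $\lambda$-sample. By Lemma 6 this is a $(2,\theta,\lambda)$-rounding. We have $1+e^{-\lambda}<2$ and
$$\frac{e^{-\lambda\theta}+e^{-\lambda}}{1-\theta}<\frac{0.487+0.302}{0.4}<2,$$
so (4) allows $\gamma=2$. Lemmas 4(a) and 1 give
$$\mathsf E[\mathrm{cost}(C)]\le2\Phi\le2(1+\epsilon)\mathrm{OPT}.$$
Since $1/\theta+\lambda<2.87$, Chebyshev's inequality gives $\Pr[|C|>2.87k]=O(1/k)$. So (2) holds, even with $\beta=2.87$, and we rescale $\epsilon$. □

### 4.5 Using Only $2k$ Centers

With $2k$ centers we run two roundings and keep the better result. One has $a=2$ and is good when $G$ is small. The other has $a=3$ and $\gamma<3$, and is good when $G$ is large.

**THEOREM 8.** *For discrete pdfs, uncertain $k$-center has a $(2.85,2)$-approximation.*

PROOF. Both roundings use the independent sample $S$.

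The first is $R_\theta\cup S$ with $\theta=3/5$ and $\lambda=0.33$. Here $1/\theta+\lambda<2$ and $a=2$, and (4) allows $\gamma=3.85$.

The second has $\theta=2/3$ and $\lambda=1.4$. It consists of $S$ and those $u\in R_\theta$ for which $B_u\cap S=\emptyset$. Every ball $B_u$ with $u\in R_\theta$ then contains a center. By Lemma 6 we may take $a=3$, and (4) allows $\gamma=2.66$. The expected number of centers is at most
$$\big(\lambda+e^{-\lambda\theta}/\theta\big)k<1.99k.$$
The balls $B_u$ are disjoint, so the number of added centers, like $|S|$, is a sum of independent indicators.

By Chebyshev's inequality, each rounding exceeds $2k$ centers with probability $O(1/k)$. By Lemma 4(a), their expected costs are at most $2\Phi+1.85G$ and $3\Phi-0.34G$. The average of these bounds with weights $0.34/2.19$ and $1.85/2.19$ is less than $2.845\Phi$. So one of the roundings has expected cost below $2.845\Phi$. Lemma 1 and (2), with $\epsilon$ small, complete the proof. □

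For point probabilities, Lemma 4(b) lets us use correlated samples.

**THEOREM 9.** *For point probabilities, uncertain $k$-center has a $(2.28,2)$-approximation.*

PROOF. Fix a small $\eta>0$. We first make all probabilities at most $\eta$. By (1),
$$\mathrm{cost}(C)=\int_0^\infty\Big(1-\prod_{i:\,d(x_i,C)>r}(1-p_i)\Big)\,dr.$$
Capping each $p_i$ at $1-\eta$ multiplies the integrand by a factor in $[1-\eta,1]$. Next, replace point $i$ by $b=\lceil\eta^{-1}\ln(1/\eta)\rceil$ independent copies, each with probability $1-(1-p_i)^{1/b}\le\eta$. This leaves the integrand unchanged. Finally, round these probabilities down to rationals, within a factor $1-\eta$. The integrand is concave in a common scaling of the probabilities, so this loses at most another factor $1-\eta$. All costs are thus preserved within a factor $(1-\eta)^2$. We apply Lemma 1 to the new instance.

*First rounding.* Let $\theta=1/2$. Write $y$ as a sum of $2k$ measures $y_j$ of mass $1/2$, so that each ball $B_u$ with $u\in R_\theta$ contains the support of one of them. This is possible because these balls are disjoint and each has mass at least $1/2$. Draw one center from each distribution $2y_j$, independently. A set $A$ is missed with probability
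$$\prod_j(1-2y_j(A))\le e^{-2y(A)}.$$
By Lemma 6 this is a $(3,1/2,2)$-rounding, and (4) allows $\gamma=1.28$.

*Second rounding.* Choose $\theta$ uniformly from $[1/2,1]$ and let $\lambda=2-1/\theta$. Take $R_\theta$ together with $2k-|R_\theta|\ge\lambda k$ independent draws from $y/k$. Given $\theta$, this is a $(2,\theta,\lambda)$-rounding. Averaging Lemma 2 over $\theta$ replaces $\kappa$ by
$$\bar\kappa(s)=\mathsf E\big[e^{-\lambda s}-e^{-\lambda}\big]+2\,\mathsf E\big[e^{-\lambda}I[s<\theta]\big].$$
We show that $\bar\kappa(s)\le2.65(1-s)$, so that (5) holds with $a=2$ and $\gamma=2.65$.

First, $\bar\kappa(1/2)$ is the mean of $e^{-\lambda/2}+e^{-\lambda}$, which is a convex function of $\theta$. At $\theta=\frac12,\frac58,\frac34,\frac78,1$ its values are at most $2,\ 1.49,\ 1.23,\ 1.08,\ 0.98$. The trapezoid rule overestimates convex functions, so $\bar\kappa(1/2)\le1.3225<2.65/2$.

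On $[0,1/2]$ the function $\bar\kappa$ is convex and $\bar\kappa(0)\le2$, so the bound holds there. On $[1/2,1)$, both terms of $\bar\kappa(s)/(1-s)$ are nonincreasing. For the first term, this is because its numerator is convex and vanishes at $s=1$. The second term is four times the average over $\theta\in[s,1]$ of $e^{-\lambda}$, which decreases in $\theta$. Since $\bar\kappa(1)=0$, the bound holds on all of $[0,1]$.

Both roundings always use at most $2k$ centers. By Lemma 4(b), up to a factor $1/(1-\eta)$, their expected costs are at most $3\Phi-1.72G$ and $2\Phi+0.65G$. The average of these bounds with weights $0.65/2.37$ and $1.72/2.37$ is less than $2.275\Phi$. Taking $\eta$ and $\epsilon$ small gives ratio $2.28$. □

## 5. LOWER BOUNDS

The results of this section hold already for point probabilities. They exclude deterministic algorithms unless $\mathrm P=\mathrm{NP}$, and randomized ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The first is standard, and shows that Theorems 5 and 7 are tight.

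**LEMMA 10.** *For any $\alpha<2$ and $\epsilon>0$, an $(\alpha,(1-\epsilon)\ln N)$-approximation is NP-hard.*

PROOF. Set cover is NP-hard to approximate within $(1-\epsilon)$ times the natural logarithm of the instance size [10]. Place a certain point at each element and each set. Put distance 1 between any two sets and between a set and its elements, and distance 2 between all other pairs. A cover by $k$ sets gives $k$ centers of cost at most 1. Conversely, any $C$ of cost below 2 yields a cover by at most $|C|$ sets. Trying every $k$ completes the reduction. □

The next bound has no deterministic counterpart. In its proof, a tight budget forces the solution to use one center in almost every group of locations. To avoid leaving some rare points at distance 3, many groups must use a particular center, their *guard*. This pushes many other points slightly beyond distance 2.

**THEOREM 11.** *There is a constant $c>0$ such that a $(2+c,1+c)$-approximation for uncertain $k$-center is NP-hard, even for point probabilities.*

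PROOF. We apply three known polynomial time reductions to the same SAT formula.

- *Label cover* [2, 22]. For each $\sigma>0$ there is a constant-size alphabet $\Sigma$ for which we obtain a regular graph, with a nonempty set of satisfying label pairs on each edge. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\sigma$ fraction of the edges. (The usual biregular instances [11] become regular after duplicating vertices.)
- *Maximum coverage* [11]. We obtain a set system and an integer $q_1$. If the formula is satisfiable, $q_1$ sets cover all elements. Otherwise any $q_1$ sets cover at most $2/3$ of them.
- *Set cover* [10]. For each constant $K$, we obtain a set system and an integer $q_0$. If the formula is satisfiable, $q_0$ sets cover all elements. Otherwise no $41Kq_0$ sets do.

We may assume that every element lies in some set. Fix the constants in the following order:
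$$m=20000,\quad \Lambda=m\ln(2m),\quad \sigma=\frac1{5\Lambda^2},\quad F=m^{|\Sigma|},\quad K=2(1+100F).$$

Suppose the label cover graph has $\nu$ vertices, and let $q=41q_0q_1\nu$. By taking disjoint copies, we make the graph have exactly $100q$ vertices. Form one set system from $40q_0\nu$ disjoint copies of the coverage instance and $q_1\nu$ disjoint copies of the set cover instance. Let $U$ be its set of elements, and let $U_1\subseteq U$ be those from the coverage copies.

If the formula is satisfiable, then $q$ sets cover $U$. If it is not, then:

(i) no $Kq$ sets cover $U$;

(ii) any $1.05q$ sets leave at least $1/50$ of $U_1$ uncovered.

Property (i) is immediate. For (ii), the average coverage copy receives at most $1.1q_1$ sets, so at least 12% of the copies receive at most $1.25q_1$. In such a copy, averaging over subfamilies of size $q_1$ shows that at most $1.25\cdot\frac23=\frac56$ of the elements are covered.

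**The instance.** For a rational constant $\xi>0$, put
$$\delta_1=m\xi,\qquad \delta_2=2\cdot10^5Fm\,\xi,\qquad w=40\cdot4^{mF}\xi.$$
Choose $\xi$ so small that $\delta_2\le1$, $w\le1$ and $w\delta_2\le\xi$.

A *group* is a pair $g=(v,f)$, where $v$ is a vertex and $f:\Sigma\to[m]$. It has $m$ *sites* $(g,i)$, $i\in[m]$, which we also call sites of $v$. A label $\ell$ for $v$ *selects* the site $(g,f(\ell))$ in each group $g=(v,f)$. There are $100qF$ groups, and we set $k=q+100qF$.

We build a bipartite graph with edge lengths. One side consists of the sets and the sites, which share total probability $\xi/2$ equally. The other side has four kinds of locations.

1. Each *element* $e\in U$ has probability 1. It is joined with length 1 to the sets containing it.
2. There is a *client* $(e,g,i)$ for each $e\in U_1$ and each site $(g,i)$. It is joined with length 1 to all sites of $g$ other than $(g,i)$, and with length $1+\delta_1$ to the sets containing $e$. The clients share total probability 1 equally.
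3. Each group has a *guard*, joined with length $1+\delta_1$ to all its sites. The guards share total probability $1/m$ equally.
4. For each label cover edge $uv$, consider every collection $T$ of sites of $u$ and $v$ such that each satisfying label pair selects a member of $T$. For each such $T$ there is a *checker*, joined with length $1+\delta_2$ to the members of $T$. Total probability $w$ is divided equally among the edges, and then equally among the checkers of each edge. An edge has between 1 and $4^{mF}$ checkers, and every $T$ is nonempty.

The metric is the shortest path distance, truncated at 3. Each location carries one uncertain point with the stated probability. The instance has polynomial size.

**Satisfiable case.** Open $q$ sets covering $U$, and the sites selected by a satisfying labeling. These are $k$ centers. Every element is at distance 1 from them. So is every client $(e,g,i)$, except the $1/m$ fraction for which $(g,i)$ is selected, and those are within $1+\delta_1$. Guards are within $1+\delta_1$ and checkers within $1+\delta_2$. Since $\max_i d_i\le1+\sum_i(d_i-1)^+$,
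$$\mathrm{OPT}\le1+\frac{\delta_1}m+\frac{\delta_1}m+w\delta_2+2\cdot\frac\xi2\le1+4\xi.$$

**Unsatisfiable case.** Let $|C|\le k+q/100$. We show that $\mathrm{cost}(C)\ge2+10\xi$.

If every element were at distance less than 2 from $C$, then at most $|C|\le2k=Kq$ sets would cover $U$, contradicting (i). So the maximum distance is always at least 2. It follows that if locations of total probability at least $\omega\in(0,1]$ are at distance at least $2+\tau$ from $C$, then
$$\mathrm{cost}(C)\ge2+\tau(1-e^{-\omega})\ge2+\tau\omega/2. \tag{6}$$

Call a center *local* to $g$ if it is a site of $g$, a client $(e,g,i)$, or the guard of $g$. Each center is local to at most one group. Call $g$ *guarded* if it has exactly one local center and that center is its guard.

*Case 1: at least $q/100$ groups have no local center.* The only centers within two edges of the guard of such a group are checkers. So these guards are at distance at least $2+\delta_2$ from $C$. Their total probability is at least $1/(10^4Fm)$, and (6) gives the claim.

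In the remaining cases, fewer than $q/100$ groups lack a local center. Set aside one local center from each group that has one, and call all other centers *extra*. There are fewer than $1.02q$ extra centers, and they include every set and checker in $C$.

*Case 2: at least $1/20$ of the groups are guarded.* By (ii), the sets in $C$ leave at least $1/50$ of $U_1$ uncovered. Consider a client $(e,g,i)$ with $e$ uncovered and $g$ guarded. Neither it nor any of its neighbors is a center. A two-edge path from it to a center either passes through a set, or ends at a guard or a checker. So it is at distance at least $2+\delta_1$ from $C$. These clients have total probability at least $1/1000$, and (6) gives $\mathrm{cost}(C)\ge2+\delta_1/2000=2+10\xi$.

*Case 3: fewer than $1/20$ of the groups are guarded.* Call a vertex *good* if

- each of its groups has exactly one local center,
- no checker in $C$ is adjacent to any of its sites, and
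- fewer than half of its groups are guarded.

An extra center affects at most two vertices. So the first two conditions fail for at most $q/100+2.04q$ vertices, which is less than 3% of them. The third fails for less than 10%. By regularity, at least 74% of the edges have two good endpoints.

Call a site *far* if neither it nor any of its neighbors is a center. Every unguarded group $g$ of a good vertex has a far site. Indeed, if its local center is a site, then all its other sites are far. If its local center is a client $(e,g,i)$, then $(g,i)$ is far.

For a good vertex $v$, let $L_v$ be the set of labels that select no far site of $v$. For each unguarded group $(v,f)$ we have $f(L_v)\ne[m]$, so this holds for more than half of all functions $f$. For a uniformly random $f$, it holds with probability at most $m\,e^{-|L_v|/m}$. Hence $|L_v|<\Lambda$.

Give each good vertex with $L_v\neq\emptyset$ an independent uniform label from $L_v$, and label the rest arbitrarily. An edge $uv$ with good endpoints and a satisfying pair in $L_u\times L_v$ is satisfied with probability at least $\Lambda^{-2}$. So such edges form at most a $\sigma\Lambda^2=1/5$ fraction of all edges.

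Therefore at least half of the edges $uv$ have good endpoints and no satisfying pair in $L_u\times L_v$. For such an edge, every satisfying pair selects a far site. The far sites of $u$ and $v$ thus form the neighborhood of a checker. No center is within two edges of this checker, so it is at distance 3 from $C$. These checkers have total probability at least $w\,4^{-mF}/2=20\xi$, and (6) with $\tau=1$ gives the claim.

Finally, take $c=\xi$. The condition $\delta_2\le1$ implies both $ck\le q/100$ and $(2+c)(1+4\xi)<2+10\xi$. So a $(2+c,1+c)$-approximation would decide whether the formula is satisfiable. □

With exactly $k$ centers, deterministic $k$-center admits ratio 2 [12] and $k$-median admits ratio $2+\epsilon$ [6]. Theorem 11 separates the uncertain problem from both.

## 6. EXTENSIONS

**Restricted Centers.** Suppose centers must lie in a given subset $V'\subseteq V$. Lemma 1 holds with $y$ supported on $V'$. In the second rounding of Theorem 8, we can add any location of $B_u\cap V'$ in place of $u$. The expected cost is still at most $3\Phi$, which gives a $(3+\epsilon,2)$-approximation for discrete pdfs.

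**Open Problems.** Let $\alpha^*(\beta)$ be the infimum of the ratios attainable in randomized polynomial time with $\beta k$ centers. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have shown that $\alpha^*(\beta)=2$ for every constant $\beta\ge2.87$, and that $\alpha^*(\beta)>2$ for $\beta\le1+c$. We do not know whether $\alpha^*(2)=2$. Our constant $c$ is very small, and the value of $\alpha^*(1)$ remains open, as do the corresponding questions for assigned clustering.
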